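# When Known Classes Reveal Novel Ones: Label Thresholds for Open-World Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels for some classes are widely expected to help a learner discover other classes that have none. It has been unclear when this help makes a computationally hard problem easy, and how many labels it takes. We answer both questions for sparse stochastic block models with polynomially many classes and an arbitrary number of labels per class. Each class has an explicit price in labels, which falls as other classes are removed from the graph. List the classes by decreasing label count. A polynomial-time algorithm recovers them in this order for as long as each can pay its price. At the first class that cannot, low-degree polynomials fail on the rest, provided the remaining graph is below the Kesten–Stigum bound. The bounds match up to polylogarithmic factors in the label counts and a shift in rank that is exponentially small in the within-class degree. In particular, discovering novel classes has two separate thresholds: one for the labels per known class, and one for the fraction of classes that are known.

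## 1 Introduction

Labeled data rarely cover every class in a collection. Some classes have many labels, some have a few, and others have never been named. Novel class discovery [9] and open-world semi-supervised learning [6] ask the learner to recover all of them. The hope is that supervision on the known classes transfers to the novel ones.

**Motivation.** Sun et al. [14] asked when and how known classes help to discover unknown ones, and studied the question for a particular spectral representation. The stochastic block model lets us ask it about efficient learners in general. With many classes, there is a wide regime in which exhaustive search finds the communities but efficient unsupervised methods are believed to fail [8]. Kanade, Mossel and Schramm [10] showed that labels spread over all classes can break this barrier. They asked whether labels and global graph structure can be combined for better guarantees. To our knowledge, neither the number of labels required nor their effect on classes without labels has been determined.

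**Theoretical significance.** We address the question: *given the number of labels in each class, which classes can be recovered efficiently?* The answer is a cascade. Recovering a class removes its edges, which lowers the noise faced by every other class and hence the number of labels each one needs. Theorem 4.1 shows that this cascade can be carried out. Theorem 4.2 shows that low-degree polynomials cannot continue from where it stops. In this sense, removing noise accounts for all of the transfer from known to novel classes.

**Algorithmic significance.** The matching algorithm uses only breadth-first search and minimum cuts. With high probability it never places a vertex in a wrong class. Its recovery is exact once the within-class degree exceeds a constant multiple of $\log n$.

## 2 Problem Setup

**Data setup.** Fix $\chi\in(0,1)\setminus\{1/2\}$. There are $q=\lfloor n^\chi\rfloor$ classes, and we write $M=n/q$.

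1. The unlabeled set $U$ has $n$ vertices, with independent uniform hidden labels $\sigma_v\in[q]$. Let $V_c=\{v\in U:\sigma_v=c\}$.
2. Class $c$ also has a set $T_c$ of $N_c\le M$ labeled vertices. We order the classes so that $N_1\ge\dots\ge N_q\ge0$, and put $\bar N_c=\max\{N_c,1\}$. A class is *novel* if $N_c=0$ and *known* otherwise.

Given the labels, the graph $G$ contains each pair independently with probability
$$p_{uv}=\frac bn+\frac aM\,\mathbf 1\{\sigma_u=\sigma_v\}.$$
Thus $a$ is the signal degree and $b>0$ is the noise degree. Let $d=a+b$. We assume $a\ge a_0(\chi)$, a large constant, and $d\le(\log n)^{O(1)}$. Constant degrees are included. The learner knows the parameters. We set
$$\varepsilon=e^{-(1-\chi)a/160},\qquad \Lambda=d^5\log^{60}n .$$
"With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

**Learning target.** An algorithm outputs disjoint subsets of $U$. It *recovers* class $c$ if one of them is contained in $V_c$ and has at least $(1-\varepsilon)|V_c|$ vertices. For $a\ge200\log n$, w.h.p. this set must equal $V_c$.

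**Theoretical analysis goal.** We want lower bounds that survive any help from earlier classes. Fix a rank $k$ and let $m=q-k+1$. The oracle $\mathcal O_k$ reveals $V_1,\dots,V_{k-1}$, all edges touching the first $k-1$ classes, and all edges between labeled vertices.

Given $\mathcal O_k$, take distinct $u,u'$ in $U_k=\bigcup_{c\ge k}V_c$. A *target* is
$$x=\mathbf 1\{\sigma_u=z\}-1/m,$$
where $z$ is either a fixed class $c\ge k$ or the hidden label $\sigma_{u'}$. The first choice measures classification and the second measures clustering. Following [12, 8], define
$$\mathrm{Corr}_{\le D}(k)=\max_x\ \sup_F\ \frac{\mathbb E[Fx\mid\mathcal O_k]}{\sqrt{\mathbb E[F^2\mid\mathcal O_k]\,\mathbb E[x^2\mid\mathcal O_k]}} .$$
Here $F$ ranges over polynomials of degree at most $D$ in the edge indicators. Its coefficients may depend arbitrarily on the observed labels and on $\mathcal O_k$. Vanishing correlation for $D\gg\log n$ is the standard evidence against polynomial-time estimation.

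## 3 A Peeling Approach for Open-World Recovery

### 3.1 The Price of a Class

For a noise degree $y>0$, define
$$\theta(y)=\min\Big\{1,\ \frac{\log a}{\log(1+y/a)}\Big\},\qquad N^*(y)=M\,q^{-\theta(y)} .$$
We call $N^*(y)$ the *price* at noise $y$. It is nondecreasing in $y$. The two terms in the minimum agree at $y=a^2-a$, which is the Kesten–Stigum (KS) bound.

The following heuristic explains the formula. A ball of radius $t$ around $N$ labeled vertices reaches about $Na^t$ vertices of their class and $N(a+y)^t/q$ vertices of each other class. Choose $t$ with $Na^t=M$. The ball then fills its own class, and it leaves the others mostly empty if $(1+y/a)^t\ll q$. Below KS, this says $N\gg N^*(y)$.

After the first $k-1$ classes are deleted, the noise degree is $b_k$. If an $\varepsilon$ fraction of each is left behind, it is $b_k^+$:
$$b_k=b\,\frac{q-k+1}{q},\qquad b_k^+=b_k+\varepsilon(b-b_k).$$
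Rank $k$ is **funded** if $\bar N_k\ge\Lambda^8N^*(b_k^+)$.

### 3.2 GEAR: Grow, Extract And Remove

Let $t(s)$ be the least integer $t$ with $sa^t\ge M\Lambda$. The algorithm keeps a set $R\subseteq U$ of unassigned vertices. For a source set $S$, let $\mathrm{Ball}(S)$ consist of the vertices of $R$ reached from $S$ by a path of length at most $t(|S|)$ whose later vertices all lie in $R$.

A *block* is a set of at least two vertices that induces an $(a/4)$-edge-connected subgraph. The maximal blocks inside any set can be found by repeated minimum cuts.

> **GEAR.** Start with $R=U$. For $k=1,\dots,q$:
> 1. If rank $k$ is not funded, stop.
> 2. If $N_k\ge\Lambda^3$, output the union of the maximal blocks of $\mathrm{Ball}(T_k)$ and delete it from $R$.
> 3. Otherwise, collect the maximal blocks of $\mathrm{Ball}(\{v\})$ for all $v\in R$. Merge intersecting sets until they are disjoint, output them, and stop.

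GEAR runs in polynomial time. Step 3 uses no labels, and it is where novel classes are found.

## 4 Theoretical Analysis

### 4.1 An Illustrative Example

**Data design.** Let $\chi=2/3$ and let $a$ be a large constant. The price is of order one at noise $b^*=a^3-a$. At noise $sb^*$, for $s\ge1/2$, it is $n^{\psi(s)+o(1)}$, where
$$\psi(s)=\frac13-\frac23\cdot\frac{\log a}{\log(1+s(a^2-1))}$$
is increasing and $\psi(1)=0$. Take $b=4b^*$. Half of the classes are *head* classes with $n^{\psi(5)}$ labels each. Three eighths are *tail* classes with $n^{\psi(3)}$ labels each. The last eighth are novel.

**Insights.** The head classes can pay the initial price $n^{\psi(4)}$. Removing them lowers the price to about $n^{\psi(2)}$, which the tail classes can pay. The noise then drops to about $b^*/2$, and the novel classes need no labels.

Both stages are necessary. If the head classes had only $n^{\psi(3)}$ labels, low-degree polynomials would fail from the start. If the tail classes lost their labels, no number of head labels would reveal the novel classes.

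### 4.2 Main Theory

We first show that the cascade succeeds, then that it cannot be extended, and finally what this means for novel classes.

#### 4.2.1 Recovery Along the Cascade

**Theorem 4.1 (Main result: recovery).** *If ranks $1,\dots,k$ are funded, then w.h.p. GEAR recovers classes $1,\dots,k$, and every output set lies in a single class.*

*Proof (sketch).* The ball contains a well-connected core of the source's class and meets almost every other class sparsely. Sparse sets cannot support a block. Earlier removals depend on the graph, and we control this dependence with a correlation inequality. The full proof is in Appendix A. ∎

#### 4.2.2 Hardness Where the Cascade Stops

**Theorem 4.2 (Main result: hardness).** *Let $D\ge1$. Suppose $b_k\ge a^2-a$ and $2(D+2)^{15}\bar N_k\le N^*(b_k)$. Then w.h.p. over $\mathcal O_k$,*
$$\mathrm{Corr}_{\le D}(k)^2\le144\,(D+2)^{15}\,\frac{\bar N_k}{M}\le72\,q^{-\theta(b_k)}=o(1).$$

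*Proof (sketch).* We bound the correlation by a sum over subgraphs. After merging the labeled vertices of each class, we control each subgraph's coefficient by the probability that all its edges are open in a random-cluster model. The combinatorial loss depends on the number of unbranched paths in the subgraph, rather than its number of edges. This is what preserves the exponent $\theta$. The full proof is in Appendix B. ∎

The two theorems use the prices $N^*(b_k^+)$ and $N^*(b_k)$. These are equal at $k=1$. In general, the difference amounts to at most $\varepsilon q$ additional classes. Since $\theta$ is 1-Lipschitz, the two prices have ratio $1+o(1)$ for every $k$ once $a/\log\log n\to\infty$.

#### 4.2.3 Discovering Novel Classes

Let $b^*=a^{\max\{2,\,1/(1-\chi)\}}-a$, and let $e_c$ be the indicator of $V_c$ scaled to unit length.

**Theorem 4.3 (Intuitive result).** *Suppose $fq$ classes have $N$ labels each and the others are novel. Fix $\gamma\in(0,1)$ and assume $b\ge(1+\gamma)b^*$.*

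*(a) Suppose $N\ge\Lambda^8N^*(b)$ and $(1-f+\varepsilon)b\le(1-\gamma)b^*$.*

- *If $\chi>1/2$, then w.h.p. GEAR recovers every class.*
- *If $\chi<1/2$ and $a\ge200\log n$, a polynomial-time algorithm w.h.p. finds an orthogonal projector $P$ of rank less than $q$ with $\|Pe_c\|^2\ge c_\gamma$ for all but at most one novel class. Here $c_\gamma>0$ depends only on $\gamma$.*

*(b) Let $1\le D\le(\log n)^{O(1)}$.*

- *If $2(D+2)^{15}N\le N^*(b)$, then $\mathrm{Corr}_{\le D}(1)=o(1)$.*
- *If $(1-f)b\ge(1+\gamma)b^*$, then w.h.p. $\mathrm{Corr}_{\le D}(fq+1)=o(1)$, whatever $N$ is.*

The proof is in Appendix C.

**Implications.** Up to the stated slack, novel classes become accessible exactly when
$$N>N^*(b)\qquad\text{and}\qquad f>1-b^*/b .$$
A surplus in one condition does not make up for a deficit in the other.

The theorems also determine the total label budget when $b\ge(1+\gamma)b^*$. Spreading $O(\Lambda^8nq^{-\theta(b)})$ labels evenly recovers every class. Conversely, any allocation of $L$ labels has $N_k\le L/k$. At $k=\lceil q/\log n\rceil$ the price is still $\Theta(N^*(b))$. So for polylogarithmic $D$ and $L=o\big(nq^{-\theta(b)}/(D^{15}\log n)\big)$, Theorem 4.2 applies to all but $q/\log n$ classes, however the labels are allocated.

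## 5 Broader Impact

The classes in our model share no features, and their memberships are assigned independently. Known classes still help, because they can be removed. Gains on novel classes therefore need not indicate that any semantic knowledge was transferred. The results also show that labeling more classes and labeling each class more heavily are distinct resources.

## 6 Related Work

**Semi-supervised block models.** Kanade, Mossel and Schramm [10] proved that any fixed fraction of labels permits recovery below KS when $a>1$ and $q$ is large enough. Zhang, Moore and Zdeborová [16] used the cavity method to predict a discontinuous transition in the label fraction. Both reveal labels uniformly across classes. We allow arbitrary label counts, identify the required power of $q$, and give a matching low-degree bound.

**Block models with many classes.** Without labels, Chin, Mossel, Sohn and Wein [8] located the low-degree transition at KS for $\chi<1/2$. For $\chi>1/2$ they proposed the threshold that we write as $b=b^*$, and reached it up to logarithmic factors in the degree. Carpentier, Giraud and Verzelen [7] proved a corresponding lower bound up to polylogarithmic factors in the signal strength. That precision cannot detect the constant-factor changes in noise that drive the cascade.

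**Peeling and cores.** Ailon, Chen and Xu [1] remove large clusters to expose small ones. In our setting all classes have the same expected size, and the labels set the order. Our use of cores follows Alon and Kahale [2]. Searching for dense subgraphs inside neighborhoods is familiar from the log-density method [5].

**Low-degree estimation.** The framework and the use of cumulant-type recursions are due to Schramm and Wein [12]. Dual certificates on a space that includes the hidden labels are due to Sohn and Wein [13]. We choose a certificate whose coefficients can be bounded through the Fortuin–Kasteleyn representation and the FKG inequality [17].

## 7 Conclusion

We have described which classes of a sparse block model a given set of labels makes accessible. The answer is a cascade with an explicit price at each step. Three limitations remain.

- The lower bound concerns low-degree polynomials. It is evidence of computational hardness, not a proof of it.
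- We require $a\ge a_0$ and $\chi\ne1/2$. For constant $a$, the critical fraction of known classes is located only to within $\varepsilon$.
- For $\chi<1/2$, our guarantee for novel classes is constant correlation, and it needs logarithmic degree.

---

# Appendix

We use the **FKG inequality** [17] in the following form. Suppose positive weights on the subsets of a finite set satisfy $W(\omega\cup\omega')W(\omega\cap\omega')\ge W(\omega)W(\omega')$. Then, under the normalized measure, every increasing event is nonpositively correlated with every decreasing event. This includes product measures.

## A Technical Details for Recovery

Let $\delta=\log^{-2}n$ and $\eta=a^{-2/3}$. By Chernoff's bound, w.h.p. every $|V_c|$ lies in $[(1-\delta)M,(1+\delta)M]$. We condition on such a labeling, so the edges are independent. Within a class, the edge probability lies in $[a/M,2a/M]$.

Throughout, $a_0$ and then $n$ are taken sufficiently large. For $1\le s\le M$ we have $1\le t(s)\le\log n$.

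### A.1 Regularity and Cores

A *piece* is a class $V_c$ or a single vertex of $U$.

**Lemma A.1.** *W.h.p. the following hold.*

1. *All degrees in $G[U]$ are at most $d\log n$.*
2. *Every $X\subseteq V_c$ with $|X|\le\eta M$ spans at most $\sqrt a|X|$ edges. Every $X\subseteq U$ with $|X|\le n/d^2$ spans at most $\sqrt a|X|$ edges between different classes.*
3. *Any two disjoint subsets of $V_c$ of size at least $\eta M$ are joined by at least $a$ edges.*
4. *Any $r\le e^{\sqrt{\log n}}$ disjoint pieces have fewer than $ar/16$ edges between different pieces. If $\chi<1/2$, this is claimed only when at most one piece is a class.*

*Proof.* A sum of independent indicators with mean $\mu$ is at least $y$ with probability at most $(e\mu/y)^y$. This gives (1).

For (2), let $s=|X|$. Put $w=s/M$ in the first case and $w=s/n$ in the second. The expected number of violating sets of size $s$, per class in the first case, is at most
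$$\big[(2e/w)(ew^{1/4})^{\sqrt a}\big]^s\le w^{s\sqrt a/8}\le M^{-\sqrt a/8}.$$
Sum over sizes and classes.

For (3), it suffices to consider sets of size $s=\lceil\eta M\rceil$. There are at most $(2e/\eta)^{2s}$ pairs per class. Each pair has at least $a^{1/3}s$ expected edges, and has fewer than $a^{1/3}s/2$ with probability at most $e^{-a^{1/3}s/8}$. A union bound applies.

For (4), the expected number of edges between two disjoint pieces is at most $2a/M$, $2b/q$ or $4bM/q$, according as zero, one or two of them are classes. In the permitted cases, the total mean is thus at most $n^{-\zeta}$ for some $\zeta(\chi)>0$. The failure probability is at most $\sum_{r\ge2}(2n)^rn^{-\zeta ar/16}=o(1)$. ∎

The *core* $C_c$ is the largest subset of $V_c$ that induces minimum degree at least $a/2$. It can only grow when edges are added.

**Lemma A.2.** *For each fixed $Q\subseteq V_c$ with $|Q|\le\log^3n$, we have $\Pr(Q\cap C_c=\emptyset)\le\varepsilon^{|Q|}$. Moreover, w.h.p. for every $c$:*

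- *$|C_c|\ge(1-\varepsilon)|V_c|$;*
- *$C_c$ is a block;*
- *every block inside $V_c$ meets $C_c$.*

*Proof.* The core is obtained by repeatedly deleting vertices of degree below $a/2$. Let $Z$ be the number deleted. If $Z\ge s$, the first $s$ deleted vertices send fewer than $sa/2$ edges to the rest of $V_c$.

For a fixed set of size $s\le M/20$, the mean number of such edges is at least $0.9sa$. Chernoff's bound shows that fewer than $sa/2$ occur with probability at most $e^{-sa/12}$. Hence
$$\Pr(Z\ge s)\le(e|V_c|/s)^se^{-sa/12}\le e^{-sa/40}\quad\text{if } e^{-a/20}|V_c|\le s\le M/20. \tag{1}$$

Let $j=|Q|\ge1$. Given $Z$, the deleted set is uniform by symmetry. It therefore contains $Q$ with probability at most $(Z/|V_c|)^j\mathbf 1\{Z\ge j\}$. Applying (1) with $s=\max\{j,\lceil e^{-a/20}|V_c|\rceil\}$ gives
$$\Pr(Q\cap C_c=\emptyset)\le e^{-ja/20}+e^{-ja/40}\le\varepsilon^j .$$

Next take $s=\lfloor\varepsilon|V_c|\rfloor+1$. Either $a\ge80\log n$, or $\varepsilon\ge n^{-(1-\chi)/2}$ and $s$ is polynomially large. In both cases (1) is at most $n^{-2}$, which proves the size bound.

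Consider a cut of $C_c$ with smaller side $X$. If $|X|\le\eta M$, Lemma A.1(2) gives at least $(a/2-2\sqrt a)|X|\ge a/4$ cut edges. Otherwise Lemma A.1(3) applies. So $C_c$ is a block.

Finally, a block $X\subseteq V_c$ spans at least $a|X|/8$ edges. By Lemma A.1(2), $|X|>\eta M>\varepsilon|V_c|$, so $X$ meets $C_c$. ∎

### A.2 The Ball Covers Its Own Core

**Lemma A.3.** *W.h.p., for every $c$, any two vertices of $C_c$ are within distance $t(1)$ in $G[V_c]$. If $N_c\ge\Lambda^3$, every vertex of $C_c$ is also within distance $t(N_c)-1$, in $G[V_c]$, of a neighbor of $T_c$.*

*Proof.* All balls in this proof are in $G[V_c]$. We first show that w.h.p.
$$|B_j(v)|\ge\frac{\min\{a^j,M\}}{a\log^{28}n}\qquad\text{for all }v\in C_c,\ j\le\log n. \tag{2}$$

Let $X\subseteq C_c$, and let $X^+$ be $X$ together with its neighbors in $C_c$. Then $X^+$ spans at least $a|X|/4$ edges. Lemma A.1(2) gives $|X^+|\ge\min\{\eta M,a^{1/4}|X|\}$.

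Let $j_1$ be least with $a^{j_1/4}\ge\log^7n$, so that $a^{j_1}\le a\log^{28}n$. It follows that some breadth-first layer around $v\in C_c$, at depth at most $j_1$, has at least $\log^6n$ vertices.

Now expose the layers around any fixed $v\in V_c$. Suppose the current layer has size $s\ge\log^6n$ and the ball has size at most $\delta M/a$. The next layer is binomial with mean at least $(1-3\delta)as$. It has size at least $(1-4\delta)as$, except with probability $e^{-\log^2n}$. A union bound over vertices and depths, together with $(1-4\delta)^{\log n}\ge1/2$, proves (2).

Suppose $N_c\ge\Lambda^3$. By (2), $N_c|B_{t(N_c)-1}(v)|\ge M\log^2n$. Edges to $T_c$ are independent of $G[V_c]$. So this ball has no edge to $T_c$ with probability at most $e^{-\log^2n}$, and a union bound proves the second claim.

For the first claim, grow balls around $u$ and $v$, stopping each at its first layer of size at least $\sqrt M\log n$. If the stopped balls are disjoint, the pairs between their last layers are unexposed. One such pair is an edge, except with probability $e^{-\log^2n}$. Take a union bound over $u,v$.

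By (2), balls around core vertices stop by a depth $j$ with $a^j\le a^2\sqrt M\log^{30}n$. The distance is at most $2j+1$, and $a^{2j+1}\le M\Lambda\le a^{t(1)}$. ∎

### A.3 The Ball Is Sparse in Other Classes

Fix a funded rank $k$, and let $R_k=U\setminus\bigcup_{c<k}C_c$. A *source* for $k$ is $S=T_k$ if $N_k\ge\Lambda^3$, and any singleton in $U$ otherwise. In both cases
$$|S|\ge\Lambda^5Mq^{-\theta},\qquad\text{where }\theta=\theta(b_k^+). \tag{3}$$
Since $\theta\le1$, singleton sources occur only when $\chi>1/2$.

Let $B_i(S)$ be the vertices of $R_k$ reached from $S$ in at most $i$ steps through $R_k$. Put $t=t(|S|)$, and let $j\ge0$ be least with $|S|a^j\ge\Lambda^3$. A class is *near* if it is the class of $S$ or meets $B_j(S)$.

For $S=T_k$ we have $j=0$, so only class $k$ is near. For a singleton, Lemma A.1(1) bounds the number of near classes by $\exp(O((\log\log n)^2))$.

**Lemma A.4.** *W.h.p., for every funded rank, every source $S$ and every class $c$ that is not near, $|B_t(S)\cap V_c|\le M/d^2$.*

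*Proof.* Put $\bar d=a^{1+1/\theta}\ge a+b_k^+$. We have $|S|a^t\le M\Lambda^2$, so (3) gives $a^t\le q^\theta\Lambda^{-3}$. Hence $(\bar d/a)^t\le q\Lambda^{-3}$, and
$$|S|\bar d^{\,t}/q\le M/\Lambda,\qquad a^{t-j}\le M/\Lambda. \tag{4}$$

**Walk weights.** Give a step from $u$ to $v\in U$ the weight $\varepsilon p_{uv}$ if $\sigma_v<k$, and $p_{uv}$ otherwise. Split this weight into a noise part and a signal part, according to the two terms of $p_{uv}$. From any $u$, these parts sum to at most $(1+\delta)b_k^+$ and $(1+\delta)a$. The noise steps into $V_c$ sum to at most $(1+\delta)b/q$.

A walk ending in $V_c$ either uses only signal steps, or has a last noise step, which lands in $V_c$. So the walks of length $\ell\le t$ from $u$ to $V_c$ have total weight at most
$$2a^\ell\,\mathbf 1\{\sigma_u=c\}+2\ell b\,\bar d^{\,t}/q. \tag{5}$$

**Moments.** Let $X=|B_t(S)\cap V_c|\,\mathbf 1\{c\text{ is not near}\}$ and $r=\lceil\log n\rceil$. Take an $r$-tuple counted by $X^r$, and follow a breadth-first forest from $S$ to its entries in order. Let $P_i$ be the part of the $i$th route not covered by earlier routes.

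Each $P_i$ starts in $S$ or at one of at most $rt$ earlier vertices. It has length between $0$ and $t$, continues through new vertices, and ends at the $i$th entry. If it starts in $V_c$, its length is at most $t-j$, because $c$ is not near. The sequence of paths determines the tuple.

For a fixed such sequence, presence of its edges is an increasing event. Membership of its new vertices in $R_k$ is a decreasing event. The cores of different classes are independent. So FKG and Lemma A.2 bound the probability of both events by the product of the step weights.

Sum over $P_r,P_{r-1},\dots,P_1$ using (5), and then apply (4):
$$\mathbb EX^r\le\Big[(|S|+rt)\,\frac{2t^2b\,\bar d^{\,t}}q+4rt\,a^{t-j}\Big]^r\le\big[O(d\log^4n)\,M/\Lambda\big]^r .$$
Markov's inequality gives $\Pr(X>M/d^2)\le(\log n)^{-r}\le n^{-4}$. There are at most $n^3$ choices of $(k,S,c)$. ∎

**Lemma A.5.** *On the events of Lemmas A.1 and A.4, every block $X\subseteq B_t(S)$ lies in a single near class.*

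*Proof.* Suppose $X$ meets $J$ near classes, and let $F$ be the part of $X$ outside them. By Lemmas A.4 and A.1(2), $F$ spans at most $2\sqrt a|F|$ edges. Degrees in $X$ are at least $a/4$, so $F$ sends at least $a|F|/8$ edges to those $J$ classes. In particular $J\ge1$.

If $|F|\ge J$, some $J$ vertices of $F$ send at least $aJ/8$ edges to these classes. This contradicts Lemma A.1(4) with $2J$ pieces. Hence $|F|<J$, which settles the case $J=1$.

If $J\ge2$, the source is a singleton, so $\chi>1/2$. Partition $X$ into its $J$ class parts and the single vertices of $F$. By edge connectivity, each part has at least $a/4$ edges to the others. This again contradicts Lemma A.1(4). ∎

### A.4 Proof of Theorem 4.1

Work on the events above. We show by induction that $U_k\subseteq R\subseteq R_k$ at the start of round $k$. This holds for $k=1$. When it holds, $\mathrm{Ball}(S)\subseteq B_t(S)$.

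In Step 2, Lemma A.3 gives $C_k\subseteq\mathrm{Ball}(T_k)$. The core is a block, and by Lemma A.5 every block of the ball lies in $V_k$. So the output lies between $C_k$ and $V_k$. This recovers class $k$ and maintains the induction.

In Step 3, each collected block lies in one class by Lemma A.5. It meets that class's core by Lemma A.2, so the class has rank at least $k$.

For each $c\ge k$, the ball around any $v\in C_c$ contains $C_c$. Hence some collected block contains $C_c$, and every other collected block in $V_c$ intersects it. Merging yields exactly one set between $C_c$ and $V_c$ for every $c\ge k$. ∎

## B Technical Details for Hardness

Condition on $\mathcal O_k$, and write
$$N=\bar N_k,\quad \theta=\theta(b_k),\quad d_k=a+b_k,\quad \lambda=a/d_k,\quad K=D+2 .$$
Since $b_k\ge a^2-a$, we have $d_k\lambda^{1+\theta}=1$. Also $mM\ge n/b$ and $D\le M^{1/15}$. So w.h.p. $|U_k|\le(1+1/D)mM$, which we assume from now on.

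The labels on $U_k$ are independent and uniform over $m$ classes. Each of these classes has at most $N$ labeled vertices. Every unrevealed pair $e$ has an endpoint in $U_k$. Given the labels, its indicator $Y_e$ has mean
$$p_e=\frac{d_k}{mM}\,w_e,\qquad w_e=1-\lambda+m\lambda\,\mathbf 1\{\text{the ends of }e\text{ have equal labels}\}.$$
Below, $\alpha,\beta,\omega$ are sets of unrevealed pairs.

### B.1 A Dual Certificate

Fix a target $x$, and define
$$\mu(\beta)=\mathbb E[x\mid\beta\subseteq G]=\frac{\mathbb E[x\prod_{e\in\beta}w_e]}{\mathbb E\prod_{e\in\beta}w_e},\qquad h(\beta)=\sum_{\alpha\subseteq\beta}(-1)^{|\beta\setminus\alpha|}\mu(\alpha).$$
Then $\mu(\beta)=\sum_{\alpha\subseteq\beta}h(\alpha)$ and $h(\emptyset)=0$.

**Lemma B.1.** *Every $F$ of degree at most $D$ satisfies*
$$\mathbb E[Fx]^2\le2\,\mathbb E[F^2]\sum_{|\beta|\le D}\Pr(\beta\subseteq G)\,h(\beta)^2 .$$

*Proof.* Let
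$$H=\sum_{|\alpha|\le D}h(\alpha)\prod_{e\in\alpha}\frac{Y_e-p_e}{1-p_e}.$$
Given $\sigma$, the product indexed by $\alpha$ has inner product $\mathbf 1\{\alpha\subseteq\beta\}\prod_{e\in\beta}p_e$ with $Y^\beta=\prod_{e\in\beta}Y_e$. For $|\beta|\le D$ this gives
$$\mathbb E[HY^\beta]=\Pr(\beta\subseteq G)\,\mu(\beta)=\mathbb E[xY^\beta].$$
Hence $\mathbb E[Fx]=\mathbb E[FH]$.

The products are orthogonal given $\sigma$, so $\mathbb EH^2=\sum_\alpha h(\alpha)^2\,\mathbb E\prod_{e\in\alpha}\frac{p_e}{1-p_e}$. Since $(1-2a/M)^{-D}\le2$, Cauchy–Schwarz finishes the proof. ∎

### B.2 Which Subgraphs Contribute

Merge each $T_c$, for $c\ge k$, into one *class node* with label $c$. The two *roots* are $u$ and either $u'$ or the class node named by the target.

The *merged graph* of $\beta$ is the multigraph that $\beta$ induces after merging, with both roots always included. The *split graph* instead gives every edge a private copy of its labeled endpoint, if it has one.

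Call $\beta$ *admissible* if both of the following hold:

- every split component with an edge contains an unlabeled root;
- no unlabeled non-root vertex has degree one.

If $\beta$ is not admissible, then $h(\beta)=0$. Indeed, a split component without an unlabeled root contributes an independent factor, which cancels in $\mu$. A non-root unlabeled leaf can be averaged out, and $w_e$ averages to 1. In either case, some $e\in\beta$ satisfies $\mu(\alpha\cup\{e\})=\mu(\alpha)$ for all $\alpha\subseteq\beta$, and the alternating sum vanishes.

A node of the merged graph is *special* if it is a root, a class node, or has degree at least three. The edges of an admissible $\beta$ split into *segments*: paths, possibly closed, with special ends and non-special interiors. Every admissible $\alpha\subseteq\beta$ is a union of segments of $\beta$.

Let $\nu(\omega)$ be the cycle rank of the merged graph of $\omega$, that is, edges minus nodes plus components. Let $i(\beta)$ be 1 if the roots are connected in the merged graph and 0 otherwise.

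**Lemma B.2.** *If $\beta\ne\emptyset$ is admissible, with $\ell$ edges and $g$ segments, then*
$$\Pr(\beta\subseteq G)\,h(\beta)^2\le g^{2g}\,(mM)^{-\ell}\,m^{(1+\theta)(\nu(\beta)+i(\beta)-1)} .$$

*Proof.* **Random-cluster expansion.** Call $\omega$ *compatible* if it connects no two distinct class nodes. Put
$$\bar W(\omega)=\Big(\frac\lambda{1-\lambda}\Big)^{|\omega|}m^{\nu(\omega)},\qquad W(\omega)=\bar W(\omega)\,\mathbf 1\{\omega\text{ compatible}\}.$$
Let $\bar Z(\beta)$ and $Z(\beta)$ be the sums of these weights over $\omega\subseteq\beta$. Let $\bar\phi_\beta$ and $\phi_\beta$ be the corresponding probability measures.

The event that every edge of $\omega$ has equal labels at its ends has probability $m^{\nu(\omega)-|\omega|}$ if $\omega$ is compatible, and 0 otherwise. Let $x(\omega)$ be the conditional mean of $x$ on this event, and set it to 0 if $\omega$ is incompatible. Expanding $\prod w_e$ gives
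$$\mathbb E\prod_{e\in\beta}w_e=(1-\lambda)^{|\beta|}Z(\beta),\qquad Z(\beta)\mu(\beta)=\sum_{\omega\subseteq\beta}W(\omega)x(\omega).$$

If $\omega$ does not connect the roots, then $x(\omega)\in\{0,-1/m\}$. Thus $|x(\omega)|\le\xi:=m^{i(\beta)-1}$ for all $\omega\subseteq\beta$.

**A recursion.** We also have $Z(\beta)\mu(\beta)=\sum_{\alpha,\omega\subseteq\beta}h(\alpha)W(\omega)$. Both expressions hold for every edge set, so Möbius inversion gives
$$\sum_{\alpha\cup\omega=\beta}h(\alpha)W(\omega)=W(\beta)x(\beta).$$
Dividing by $Z(\beta)$ and isolating $\alpha=\beta$,
$$h(\beta)=\phi_\beta(\omega=\beta)\,x(\beta)-\sum_{\alpha\subsetneq\beta}h(\alpha)\,\phi_\beta(\omega\supseteq\beta\setminus\alpha). \tag{6}$$

**Comparison.** Graphic rank is submodular, so $\nu$ is supermodular and $\bar W$ satisfies the FKG condition. The measure $\phi_\beta$ is $\bar\phi_\beta$ conditioned on compatibility, which is a decreasing event. Each probability in (6) is therefore at most its value under $\bar\phi_\beta$.

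Let $\pi(\beta)=\bar W(\beta)/\bar Z(\beta)$. For $\omega\subseteq\alpha\subseteq\beta$, supermodularity gives
$$\bar W(\alpha)\,\bar W(\omega\cup(\beta\setminus\alpha))\le\bar W(\beta)\,\bar W(\omega).$$
Summing over $\omega\subseteq\alpha$ yields $\pi(\alpha)\,\bar\phi_\beta(\omega\supseteq\beta\setminus\alpha)\le\pi(\beta)$. So (6) implies
$$\frac{|h(\beta)|}{\pi(\beta)}\le\xi+\sum_{\alpha\subsetneq\beta}\frac{|h(\alpha)|}{\pi(\alpha)} .$$

The same inequality, with the same $\xi$, holds for every subset of $\beta$. Iterating bounds the left side by $\xi$ times the number of strictly increasing chains of nonempty admissible sets ending at $\beta$. A chain is determined by the step at which each segment enters. Hence $|h(\beta)|\le g^g\xi\,\pi(\beta)$.

**Interpolation.** Put $\hat Z=(1-\lambda)^\ell\bar Z(\beta)$. Then $\hat Z\ge1$, because $m^{\nu(\omega)}\ge1$. Also $\pi(\beta)=\lambda^\ell m^{\nu(\beta)}/\hat Z\le1$. Since $0\le\theta\le1$,
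$$\Pr(\beta\subseteq G)\,\pi(\beta)^2\le\Big(\frac{d_k}{mM}\Big)^\ell\hat Z\,\pi(\beta)^{1+\theta}\le\Big(\frac{d_k\lambda^{1+\theta}}{mM}\Big)^\ell m^{(1+\theta)\nu(\beta)} .$$
Finally, $d_k\lambda^{1+\theta}=1$ and $\xi^2\le\xi^{1+\theta}$. ∎

### B.3 Proof of Theorem 4.2

Let $\beta\neq\emptyset$ be admissible, with $\ell\le D$ edges and $g$ segments. Suppose it has:

- $v$ unlabeled non-root vertices, of which $v_3$ have degree at least three;
- $r$ non-root class nodes;
- $s$ edges with a labeled endpoint.

Define its *excess* as $\rho=\nu(\beta)+r+i(\beta)$. We claim that
$$\ell=v+\rho,\qquad s\le\rho,\qquad 1\le g\le3\rho. \tag{7}$$

The merged graph has $v+r+2$ nodes and $2-i(\beta)$ components, which gives the first identity. Every split component contains an unlabeled root, so $\ell\ge v+s$, which gives the second. Suppressing the non-special vertices gives $g=v_3+\rho$. Counting degrees gives $2g\ge3v_3$, so $v_3\le2\rho$ and $g\le3\rho$.

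Number the special nodes, listing the roots first and the other class nodes next. There are at most $K$ of them. The *shape* of $\beta$ records $r$ and the two ends and length of each segment. By (7), there are at most $2(\rho+1)K^{9\rho}$ shapes of excess $\rho$. Also $g^{2g}\le K^{6\rho}$.

Given a shape, $\beta$ is determined by choosing its unlabeled vertices, its classes, and a labeled endpoint for each of the $s$ edges. The number of choices is at most
$$|U_k|^v\,m^rN^s\le3\,(mM)^v\,m^{(1+\theta)r}N^\rho .$$
By Lemma B.2, each shape contributes at most $3K^{6\rho}m^{-(1+\theta)}\tau^\rho$, where $\tau=Nm^\theta/M\le N/N^*(b_k)$.

By hypothesis, $K^{15}\tau\le1/2$. For $0\le y\le1/2$ we have $\sum_{\rho\ge1}(\rho+1)y^\rho\le6y$. Therefore
$$\sum_{|\beta|\le D}\Pr(\beta\subseteq G)\,h(\beta)^2\le6m^{-(1+\theta)}\sum_{\rho\ge1}(\rho+1)(K^{15}\tau)^\rho\le\frac{36K^{15}N}{mM}.$$

Lemma B.1 and $\mathbb Ex^2\ge1/(2m)$ give the first bound of the theorem. The hypothesis gives the second. It tends to zero because $\theta=\Omega(1/\log\log n)$. ∎

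## C Technical Details for Novel Classes

We prove Theorem 4.3.

**The price near $b^*$.** Let $\chi>1/2$. Then $\theta(b^*)=(1-\chi)/\chi<1$, and
$$\log N^*(y)=(\theta(b^*)-\theta(y))\log q+o(1).$$
Multiplying $b^*$ by $1\pm\gamma$ changes $\theta$ by $\Omega(1/\log a)=\Omega(1/\log\log n)$. So $N^*((1+\gamma)b^*)$ and $1/N^*((1-\gamma)b^*)$ both exceed every fixed power of $\log n$. For $\chi<1/2$, we always have $N^*\ge M/q=n^{\Omega(1)}$.

**Part (b).** By these estimates, Theorem 4.2 applies at $k=1$ in the first case and at $k=fq+1$ in the second.

**Part (a), $\chi>1/2$.** Every rank $k\le fq$ is funded, since $b_k^+\le b$. For $k>fq$ we have $b_k^+\le(1-\gamma)b^*$, so these ranks are funded too. Apply Theorem 4.1.

**Part (a), $\chi<1/2$.** Let $k$ be the first rank with $b_k\le(1-\gamma)a^2$. Then $k\le fq+1$ and $b_k=(1-\gamma+o(1))a^2$. The first $k-1$ ranks are funded, so GEAR identifies $U_k$ exactly.

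Let $A$ be the adjacency matrix on $U_k$ and let $J$ be the all-ones matrix. We output the projector $P$ onto the top $m-1$ eigenvectors of
$$B=\big(A-(b/n)J\big)/\sqrt{b_k}.$$

The analysis adapts the resolvent argument of [4] to growing rank. We use three facts about the centered adjacency matrix $X$ of an Erdős–Rényi graph $G(s,p)$ with $p\to0$.

- If $sp/\log s\to\infty$, then w.h.p. $\|X\|\le(2+o(1))\sqrt{sp}$ [3].
- If $sp\to\infty$, the spectral distribution of $X/\sqrt{sp}$ tends in probability to the semicircle law [15].
- If $sp\ge\log s$, then for each $r>0$ we have $\|X\|\le C_r\sqrt{sp}$ with probability at least $1-s^{-r}$ [11, Theorem 5.2].

Condition on $U_k$, whose size is $(1+o(1))mM$ w.h.p. Generate the edges from independent uniform variables. Write $A=A^0+A^1$, where $A^0$ records the variables below $b/n$. Then $A^0$ is an Erdős–Rényi graph independent of $\sigma$. Given $\sigma$, the graph $A^1$ is Erdős–Rényi with parameter $a/M$ on each class.

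Let $\Pi$ project onto the span of $e_k,\dots,e_q$. The third fact gives $\|A^1-a\Pi\|=o(a)$. Put $W=(A^0-(b/n)J)/\sqrt{b_k}$ and $\vartheta=(1-\gamma)^{-1/2}>1$. Then w.h.p.
$$\|B-W-\vartheta\Pi\|=o(1),\qquad\|W\|\le2+o(1).$$

Fix $z>2$ such that $g=(z-\sqrt{z^2-4})/2$ satisfies $\vartheta g>1$. The resolvent $Q=(zI-W)^{-1}$ has bounded norm. By the semicircle law, its average diagonal entry is $g+o(1)$.

Given $W$, Bernstein's inequality shows that $M^{-1}\sum_{v\in V_c}Q_{vv}=g+o(1)$ for all $c\ge k$ simultaneously. Let $\xi_v\in\mathbb R^m$ be the centered indicator vector of $\sigma_v$. These vectors are independent, have mean zero, and have norm at most one. Thus
$$\mathbb E_\sigma\Big\|\frac1M\sum_{u\ne v}Q_{uv}\,\xi_u\xi_v^\top\Big\|_F^2\le\frac{2\|Q\|_F^2}{M^2}=O(n/M^2)=o(1).$$

Let $\mathcal E$ be the space of vectors $\sum_{c\ge k}y_c\mathbf 1_{V_c}$ with $\sum_cy_c=0$. It has dimension $m-1$. The last two estimates show that w.h.p. $\langle e,Qe\rangle=g+o(1)$, uniformly over unit vectors $e\in\mathcal E$. For $w=Qe$ we obtain
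$$\langle w,(W+\vartheta\Pi-zI)w\rangle\ge-\langle e,Qe\rangle+\vartheta\langle e,Qe\rangle^2>0 .$$

So $B$ has $m-1$ eigenvalues of size at least $z-o(1)$. Every unit vector $w$ in the range of $P$ then satisfies $z-o(1)\le2+\vartheta\|\Pi w\|^2$. Hence $\|\Pi w\|^2\ge2c_\gamma$, where $c_\gamma=(z-2)/(4\vartheta)$.

The matrices $P\Pi P$ and $\Pi P\Pi$ have the same nonzero eigenvalues. Therefore $\Pi P\Pi\succeq2c_\gamma(\Pi-w_0w_0^\top)$ for some unit vector $w_0$ in the range of $\Pi$. At most one class has $\langle w_0,e_c\rangle^2>1/2$. Every other class $c\ge k$ has $\|Pe_c\|^2\ge c_\gamma$, and all novel classes have rank at least $k$. ∎
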